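\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\br}{\bm{r}}
\newcommand{\e}{\bm{e}}
\newcommand{\y}{\bm{y}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Dt}{\widetilde{\mathbf{D}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xs}{\mathbf{X}^\star}
\newcommand{\Xt}{\widetilde{\mathbf{X}}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\zero}{\mathbf{0}}
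\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of the Error Bound for\\ Stochastic Tensor Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic tensor iterative hard thresholding (StoTIHT) estimates a tensor of low Tucker rank from linear measurements, using one batch of measurements per step. Grotheer, Li, Ma, Needell and Qin stated a bound on its expected error under a tensor restricted isometry property. We prove this bound, with its original constants, from one eigenvalue inequality and the Pythagorean theorem. The bound needs a stepsize restriction that is implicit in the original argument, and ours is weaker. The same two tools handle noisy data, other initial tensors and other thresholding operators. They also give a contraction coefficient that can be less than one, whereas the original coefficient is always at least $\sqrt2$. Explicit examples show why the hypotheses are needed.
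\end{abstract}

\section{Introduction}

Low-rank tensors are a standard model for multiway data such as videos and hyperspectral images, and the Tucker rank is a common measure of their complexity~\cite{KB}. One way to recover such a tensor from few linear measurements is to alternate gradient steps with low-rank truncations.

This scheme is known in compressive sensing as iterative hard thresholding (IHT)~\cite{BD,Fou}. The authors of~\cite{NNW} introduced a stochastic version, and the authors of~\cite{RSS} a tensor version. The two were combined in~\cite{GLMNQ} to give the StoTIHT algorithm, and the main theorem there bounds its expected error. Later work treats the tubal rank~\cite{Tube}, trimmed and Kaczmarz updates~\cite{SR}, variance reduction~\cite{LLZL} and stochastic alternating minimization~\cite{Li}. These papers study other algorithms, and we know of no second proof of the theorem in~\cite{GLMNQ}.

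The argument in~\cite{GLMNQ} follows~\cite{NNW}. It passes through a Lipschitz bound for the gradients, a co-coercivity lemma based on an auxiliary function, two estimates in expectation and a quadratic inequality. In this work, we replace that chain by a three-line lemma and one orthogonal decomposition (Theorem~\ref{thm:main}). The result holds for every sequence of batches, on twice the range of stepsizes that the original argument allows. This proof takes advantage of the size of the stated coefficient, which is too large to imply convergence. We therefore also give an equally short proof of the underlying one-step recursion, with a smaller coefficient that does yield linear convergence (Theorem~\ref{thm:rec}). For inexact thresholding, this recursion needs the Lipschitz bound as a hypothesis: we show that the bound does not follow from restricted isometry, contrary to~\cite[Lemma 5.2]{GLMNQ}.

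Section~\ref{sec:prel} fixes the notation, and Sections~\ref{sec:prob} and~\ref{sec:alg} recall the problem and the algorithm. Both theorems are proved in Section~\ref{sec:conv}, using only elementary linear algebra. Section~\ref{sec:ex} contains the examples, on which the proofs do not depend, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

We equip $\R^{n_1\times\cdots\times n_d}$ with the entrywise inner product and the Frobenius norm $\|\cdot\|_F$, and write $\cP_U$ for the orthogonal projection onto a subspace $U$. The \emph{unfolding} $\X^{\{j\}}$ arranges the entries of $\X$ in a matrix whose rows are labelled by the $j$-th index. The \emph{(Tucker) rank} of $\X$ is the tuple of the ranks of its $d$ unfoldings, and tuples are compared entrywise. Since matrix rank is subadditive, a linear combination of $k$ tensors of rank at most $\br=(r_1,\dots,r_d)$ has rank at most $k\br$.

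Let $V_j$ be the span of $r_j$ leading left singular vectors of $\X^{\{j\}}$. The \emph{truncated higher-order singular value decomposition} (HOSVD) of $\X$ is $\cH_{\br}(\X)\triangleq\cP_{V_1\otimes\cdots\otimes V_d}\X$; see~\cite{KB,RSS}. We need only that it has rank at most $\br$ and, being an orthogonal projection of $\X$, satisfies
\begin{equation}\label{eq:orth}
\langle \X-\cH_{\br}(\X),\,\cH_{\br}(\X)\rangle=0 .
\end{equation}

\section{Problem Formulation}\label{sec:prob}

As in~\cite{GLMNQ}, the target is a tensor $\Xs$ of rank at most $\br$, and the data are $\y=\cA(\Xs)$ for a linear map $\cA:\R^{n_1\times\cdots\times n_d}\to\R^m$. The $m=Mb$ measurements are split into $M$ batches of size $b$. Let $\cA_{b_i}$ and $\y_{b_i}$ be the parts of $\cA$ and $\y$ in batch $i\in[M]=\{1,\dots,M\}$. The recovery problem is
\begin{equation}\label{eq:opt}
\min_{\rank(\X)\le\br}\ \frac1M\sum_{i=1}^M f_i(\X),\qquad
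f_i(\X)\triangleq\frac1{2b}\|\y_{b_i}-\cA_{b_i}(\X)\|_2^2 .
\end{equation}
Each $f_i$ is quadratic, with positive semidefinite Hessian $\cB_i\triangleq\frac1b\cA_{b_i}^*\cA_{b_i}$. Thus, for any $\y$,
\begin{equation}\label{eq:grad}
\nabla f_i(\X)=\cB_i(\X-\Xs)+\nabla f_i(\Xs),
\end{equation}
and the last term vanishes when $\y=\cA(\Xs)$.

\section{The StoTIHT Algorithm}\label{sec:alg}

Fix a stepsize $\mu>0$ and positive probabilities $p(1),\dots,p(M)$, and put $w_i\triangleq\mu/(Mp(i))$.

\begin{algorithm}[H]
\caption{StoTIHT~\cite{GLMNQ}}\label{alg}
\begin{algorithmic}[1]
\State $\X^0=\zero$
\For{$t=0,1,2,\dots$}
\State Draw $i_t$ from the distribution $p$, independently of the earlier draws
\State $\Xt^t=\X^t-w_{i_t}\nabla f_{i_t}(\X^t)$
\State $\X^{t+1}=\cH_{\br}(\Xt^t)$
\EndFor
\end{algorithmic}
\end{algorithm}

The accuracy of the truncation is measured by a number $\eta\ge1$ such that, at every step,
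\begin{equation}\label{eq:eta}
\|\X^{t+1}-\Xt^t\|_F\le\eta\min_{\rank(\Z)\le\br}\|\Z-\Xt^t\|_F .
\end{equation}
We write $\E_{i_t}$ for the expectation over $i_t$ given the earlier draws, and $\E$ for the full expectation. We also set
\[
\D^t\triangleq\X^t-\Xs,\qquad \Dt^t\triangleq\Xt^t-\Xs,\qquad U^t\triangleq\spn\{\Xs,\X^t,\X^{t+1}\}.
\]
Every tensor in $U^t$ has rank at most $3\br$.

\section{Error Bound and Linear Convergence for StoTIHT}\label{sec:conv}

Throughout this section we assume the tensor restricted isometry property (TRIP) at rank $3\br$.

\begin{Definition}[TRIP~\cite{RSS,GLMNQ}]
The TRIP holds with constant $\delta=\delta_{3\br}\in[0,1)$ if
\[
\frac1m\|\cA(\Z)\|_2^2\ge(1-\delta)\|\Z\|_F^2
\qquad\text{and}\qquad
\frac1b\|\cA_{b_i}(\Z)\|_2^2\le(1+\delta)\|\Z\|_F^2
\]
whenever $\rank(\Z)\le3\br$ and $i\in[M]$.
\end{Definition}

The constants of~\cite{GLMNQ} are $\rho^+\triangleq2(1+\delta)$, $\rho^-\triangleq1-\delta$, $\alpha\triangleq\max_i\rho^+/(Mp(i))$, and
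\begin{align*}
\kappa&\triangleq2\sqrt{1-(2-\mu\alpha)\mu\rho^-}+\sqrt{\eta^2-1}\sqrt{1+\mu^2\alpha\rho^+-2\mu\rho^-},\\
\sigma_t&\triangleq\frac{\mu}{M\min_ip(i)}\Big(2\,\E_{i_t}\|\cP_{U^t}\nabla f_{i_t}(\Xs)\|_F+\sqrt{\eta^2-1}\;\E_{i_t}\|\nabla f_{i_t}(\Xs)\|_F\Big).
\end{align*}
The tolerance $\sigma_t$ is called $\sigma_{\Xs}$ there. The conclusion of~\cite[Theorem 5.1]{GLMNQ} is
\begin{equation}\label{eq:goal}
\E\|\X^{t+1}-\Xs\|_F\le\kappa^{t+1}\|\X^0-\Xs\|_F+\sigma_t\qquad(t\ge0).
\end{equation}
No restriction on $\mu$ is printed with that theorem, but its proof uses $\mu\alpha\le2$ when it multiplies an inequality by $2\mu-\mu^2\alpha$ to obtain~\cite[(5.3)]{GLMNQ}. Without any restriction, \eqref{eq:goal} is false (Section~\ref{sec:ex}). We prove it under a weaker one.

\begin{Theorem}\label{thm:main}
Let $\rank(\Xs)\le\br$ and $\y=\cA(\Xs)$. If $\mu\alpha\le4$ or $\delta\le7/9$, then Algorithm~\ref{alg} satisfies~\eqref{eq:goal}. If $\mu\alpha\le4$, then moreover, for every sequence of batches,
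\begin{equation}\label{eq:sure}
\|\X^{t+1}-\Xs\|_F\le\sqrt{t+2}\,\|\X^0-\Xs\|_F\le\kappa^{t+1}\|\X^0-\Xs\|_F .
\end{equation}
\end{Theorem}

The second theorem allows arbitrary data, any feasible point $\Xs$ of~\eqref{eq:opt}, and other initializations and truncations. Let $L$ be any number such that $\|\cB_i\Z\|_F\le L\|\Z\|_F$ for all $i$ and all $\Z$ of rank at most $2\br$, and define
\[
\kappa_L\triangleq2\sqrt{1-(2-\mu\alpha/2)\mu\rho^-}+\sqrt{\eta^2-1}\sqrt{1+\mu^2\alpha L^2/\rho^+-2\mu\rho^-}.
\]

\begin{Theorem}\label{thm:rec}
Let $\mu\alpha\le4$, $\y\in\R^m$ and $\rank(\Xs)\le\br$. Run Algorithm~\ref{alg} from any $\X^0$ of rank at most $\br$, with any map $\cH_{\br}$ into the tensors of rank at most $\br$ that satisfies~\eqref{eq:eta}. Then
\begin{equation}\label{eq:rec}
\E_{i_t}\|\X^{t+1}-\Xs\|_F\le\kappa_L\|\X^t-\Xs\|_F+\sigma_t ,
\end{equation}
and hence
\begin{equation}\label{eq:sum}
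\E\|\X^{t+1}-\Xs\|_F\le\kappa_L^{t+1}\|\X^0-\Xs\|_F+\sum_{s=0}^t\kappa_L^{t-s}\,\E\sigma_s .
\end{equation}
\end{Theorem}

The argument in~\cite{GLMNQ} works with $L=\rho^+$. For that value, and also whenever $\eta=1$, we have $\kappa_L<\kappa$, so~\eqref{eq:rec} sharpens the recursion derived there. For example, take $\eta=1$, $p(i)=1/M$ and $\mu=1/(1+\delta)$. Then $\kappa_L=\sqrt{8\delta/(1+\delta)}$, so for $\delta<1/7$ and $\y=\cA(\Xs)$ the expected error tends to zero linearly. This persists for $\eta$ close enough to $1$, depending on $\delta$ and $L$.

Both theorems rest on one lemma, a deterministic form for quadratic losses of the co-coercivity estimate in~\cite{NNW,GLMNQ}. Its proof restricts the Hessian to a subspace, a standard device for deterministic IHT; see~\cite{Fou,RSS} and~\cite[Theorem 4.3]{Tube}.

\begin{Lemma}\label{lem}
Let $U$ be a subspace of tensors of rank at most $3\br$. For all $\D\in U$ and $i\in[M]$,
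\[
\|\cP_U(\D-w_i\cB_i\D)\|_F^2\le\|\D\|_F^2-(2-\mu\alpha/2)\,w_i\langle\D,\cB_i\D\rangle .
\]
\end{Lemma}

\begin{proof}
The operator $\cC=\cP_U\cB_i$ is self-adjoint on $U$. By the TRIP its eigenvalues there lie in $[0,1+\delta]$, so $\|\cC\D\|_F^2\le(1+\delta)\langle\D,\cC\D\rangle$. Expanding the square gives
\[
\|\D-w_i\cC\D\|_F^2\le\|\D\|_F^2-\big(2-w_i(1+\delta)\big)w_i\langle\D,\cC\D\rangle .
\]
Finally, $w_i(1+\delta)\le\mu\alpha/2$ and $\langle\D,\cC\D\rangle=\langle\D,\cB_i\D\rangle\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V=\spn\{\X^{t+1}\}\subseteq U^t$. By~\eqref{eq:orth}, $\X^{t+1}=\cP_V\Xt^t$, and so
\[
\D^{t+1}=\cP_V\Dt^t-\cP_{V^\perp}\Xs .
\]
The two terms are orthogonal. Also $\Xs=-\D^0$, and $\Dt^t=\D^t-w_{i_t}\cB_{i_t}\D^t$ by~\eqref{eq:grad}. Hence, by Lemma~\ref{lem},
\begin{equation}\label{eq:step}
\begin{aligned}
\|\D^{t+1}\|_F^2&\le\|\cP_{U^t}\Dt^t\|_F^2+\|\D^0\|_F^2\\
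&\le\|\D^t\|_F^2+\|\D^0\|_F^2+(\mu\alpha/2-2)\,w_{i_t}\langle\D^t,\cB_{i_t}\D^t\rangle .
\end{aligned}
\end{equation}

If $\mu\alpha\le4$, the last term is nonpositive, so $\|\D^{t+1}\|_F^2\le(t+2)\|\D^0\|_F^2$ by induction. Since $(2-\mu\alpha)\mu\le1/\alpha$ and $\alpha\ge\rho^+\ge2\rho^-$, we have $\kappa^2\ge4(1-\rho^-/\alpha)\ge2$. Thus $t+2\le2^{t+1}\le\kappa^{2(t+1)}$, which proves~\eqref{eq:sure} and hence~\eqref{eq:goal}.

If $\mu\alpha>4$ and $\delta\le7/9$, put $\theta=(\mu\alpha/2-2)\mu(1+\delta)$. By the TRIP and $\E_{i_t}w_{i_t}=\mu$, the last term of~\eqref{eq:step} has conditional mean at most $\theta\|\D^t\|_F^2$. Induction gives $\E\|\D^t\|_F^2\le(2+\theta)^t\|\D^0\|_F^2$. As $1+\delta\le8\rho^-$, we have $2+\theta\le4+4(\mu\alpha-2)\mu\rho^-\le\kappa^2$, and~\eqref{eq:goal} follows from the Cauchy--Schwarz inequality.
\end{proof}

In the next proof we project onto $U^t$ before using the triangle inequality, as is common for exact thresholding of vectors (see, e.g.,~\cite{SL}). The form of the resulting coefficient is that of~\cite{NNW}, where the bound defining $L$ is called restricted strong smoothness.

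\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Write $\cP=\cP_{U^t}$. Taking $\Z=\Xs$ in~\eqref{eq:eta} gives $\|\D^{t+1}-\Dt^t\|_F^2\le\eta^2\|\Dt^t\|_F^2$. Subtract $\|\Dt^t-\cP\Dt^t\|_F^2$ from both sides. Since $\D^{t+1}\in U^t$, this leaves
\[
\|\D^{t+1}-\cP\Dt^t\|_F^2\le\|\cP\Dt^t\|_F^2+(\eta^2-1)\|\Dt^t\|_F^2 ,
\]
and therefore
\begin{equation}\label{eq:tri}
\|\D^{t+1}\|_F\le2\|\cP\Dt^t\|_F+\sqrt{\eta^2-1}\,\|\Dt^t\|_F .
\end{equation}
By~\eqref{eq:grad}, $\Dt^t=\W-w_{i_t}\nabla f_{i_t}(\Xs)$ with $\W=\D^t-w_{i_t}\cB_{i_t}\D^t$. Split both norms on the right of~\eqref{eq:tri} accordingly and apply $\E_{i_t}$. The terms containing $\nabla f_{i_t}(\Xs)$ contribute at most $\sigma_t$. For the others, note that
\[
\E_{i_t}w_{i_t}\langle\D^t,\cB_{i_t}\D^t\rangle=\frac\mu m\|\cA(\D^t)\|_2^2\ge\mu\rho^-\|\D^t\|_F^2,
\qquad
\E_{i_t}w_{i_t}^2\le\mu\max_iw_i=\frac{\mu^2\alpha}{\rho^+}.
\]
The right side of Lemma~\ref{lem} does not involve $U$, so we may average it even though $U^t$ depends on $i_t$. Doing so, and expanding $\|\W\|_F^2$ directly, we get
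\begin{align*}
\E_{i_t}\|\cP\W\|_F^2&\le\big(1-(2-\mu\alpha/2)\mu\rho^-\big)\|\D^t\|_F^2,\\
\E_{i_t}\|\W\|_F^2&\le\big(1+\mu^2\alpha L^2/\rho^+-2\mu\rho^-\big)\|\D^t\|_F^2 .
\end{align*}
The Cauchy--Schwarz inequality now gives~\eqref{eq:rec}, and induction gives~\eqref{eq:sum}.
\end{proof}

\section{Examples}\label{sec:ex}

We now show that~\eqref{eq:goal} fails if the initialization, the truncation, the stepsize or the data in Theorem~\ref{thm:main} are allowed to be arbitrary. All the examples have $M=1$, so no randomness is involved.

In the first example the algorithm stalls at zero. It is related to the example in~\cite[Section 3]{HIS}, where IHT fails under an adversarial approximate projection; here the projection is the HOSVD itself. Fix $\delta\in(0,1)$, $\eta>1$ and $\mu>0$, which determine $\kappa$. Put $\varepsilon=\delta/5$ and $\br=(1,1,1)$. In $\R^{2\times(k+1)\times(k+1)}$, with $m=2(k+1)^2$, define
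\[
\Xs=\e_1\otimes\e_1\otimes\e_1,\qquad
\G=\varepsilon\sum_{j=2}^{k+1}\e_2\otimes\e_j\otimes\e_j,\qquad
\cA(\Z)=\sqrt m\,\operatorname{vec}\big(\Z+\langle\G,\Z\rangle\Xs\big),
\]
and let $\y=\cA(\Xs)$, so that $\sigma_t=0$. The number $\langle\G,\Z\rangle/\varepsilon$ is the trace of a $k\times k$ submatrix of $\Z^{\{2\}}$. If $\rank(\Z)\le3\br$, this submatrix has rank at most $3$, so $|\langle\G,\Z\rangle|\le\sqrt3\,\varepsilon\|\Z\|_F$. Since $|(1\pm\sqrt3\,\varepsilon)^2-1|\le\delta$, the TRIP holds for every $k$. However, $\cB_1\Xs=\Xs+\G$ has norm $\sqrt{1+\varepsilon^2k}$. Thus the TRIP gives no bound on $L$, and the inequality~\cite[(5.6)]{GLMNQ} fails for large $k$.

Next let $\Y_s=\Xs+s\G$, where $0<s\le1$ and $s^2\varepsilon^2k>1$. Each unfolding of $\Y_s$ has orthogonal rows. Their norms are $1,s\varepsilon\sqrt k$ in the first mode and $1,s\varepsilon,\dots,s\varepsilon$ in the other two. The HOSVD therefore projects onto the span of $\e_2\otimes\e_1\otimes\e_1$, and $\cH_{\br}(\Y_s)=\zero$. For unit vectors $\bm u,\bm v,\bm z$ we have $|\langle\Y_s,\bm u\otimes\bm v\otimes\bm z\rangle|\le\sum_j|v_jz_j|\le1$, so the best rank-$\br$ approximation of $\Y_s$ has squared error $\|\Y_s\|_F^2-1=s^2\varepsilon^2k$. The truncation thus satisfies~\eqref{eq:eta} once $1+(s^2\varepsilon^2k)^{-1}\le\eta^2$.

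Now start from $\X^0=(1-c)\Xs$ with $0<c\le1$. Then $\Xt^0$ is a positive multiple of $\Y_s$ for $s=\mu c/(1-c+\mu c)$, and a gradient step from $\zero$ gives $\mu\Y_1$. For large $k$, therefore, \eqref{eq:eta} holds at every step and $\X^t=\zero$ for all $t\ge1$. We draw three conclusions.
\begin{itemize}
\item With $c=1$, Algorithm~\ref{alg} never moves. So for $\delta>0$ and $\eta>1$, no coefficient less than one that depends only on $\delta,\eta,\mu,p$ can replace $\kappa$ in~\eqref{eq:goal}.
\item With $c<1/\kappa$, the error grows from $c$ to $1$ in one step. So~\eqref{eq:goal} can fail for $\X^0\ne\zero$.
\item With $c=1$ and $k$ large, the choice $\X^1=(\kappa+2)\Xs$ also satisfies~\eqref{eq:eta}, and it violates~\eqref{eq:goal}. So the HOSVD cannot be replaced by an arbitrary map satisfying~\eqref{eq:eta}.
\end{itemize}

The remaining examples are scalar, with $m=1$, $\cH_{\br}$ the identity, $\eta=1$ and $\X^0=0$. To see that the stepsize matters, take $\cA(\X)=\sqrt{1.99}\,\X$, $\delta=0.99$, $\mu=2$, $\Xs=1$ and $\y=\cA(\Xs)$. Then $|\X^1-\Xs|=2.98$, while the right side of~\eqref{eq:goal} at $t=0$ is $\kappa=2\sqrt{1.1192}<2.2$.

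Finally, take $\cA(\X)=\X$, $\delta=0$, $\mu=1/4$, $\y=1$ and the feasible point $\Xs=0$. The right side of~\eqref{eq:goal} equals $\sigma_t=1/2$ for every $t$, while $\X^3=37/64$. So when $\y\ne\cA(\Xs)$, the sum in~\eqref{eq:sum} cannot be replaced by its last term. This sum corresponds to the factor $1/(1-\kappa)$ in~\cite[Theorem 1]{NNW}.

\section{Conclusion}\label{sec:conc}

The error bound of~\cite{GLMNQ} follows from an eigenvalue inequality for the restricted Hessian and one orthogonal decomposition. A second decomposition gives the general recursion with a smaller coefficient, and hence linear convergence when the TRIP constant is small and the truncation is accurate enough. The examples show that the accuracy required cannot be expressed through the TRIP constant alone.

\begin{thebibliography}{99}

\bibitem{KB} T.~G. Kolda and B.~W. Bader, Tensor decompositions and applications, \emph{SIAM Review} 51 (2009) 455--500.

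\bibitem{BD} T.~Blumensath and M.~E. Davies, Iterative hard thresholding for compressed sensing, \emph{Appl. Comput. Harmon. Anal.} 27 (2009) 265--274.

\bibitem{Fou} S.~Foucart, Sparse recovery algorithms: sufficient conditions in terms of restricted isometry constants, in \emph{Approximation Theory XIII: San Antonio 2010}, Springer, 2012.

\bibitem{NNW} N.~Nguyen, D.~Needell and T.~Woolf, Linear convergence of stochastic iterative greedy algorithms with sparse constraints, \emph{IEEE Trans. Inform. Theory} 63 (2017); arXiv:1407.0088.

\bibitem{RSS} H.~Rauhut, R.~Schneider and \v{Z}.~Stojanac, Low rank tensor recovery via iterative hard thresholding, \emph{Linear Algebra Appl.} 523 (2017); arXiv:1602.05217.

\bibitem{GLMNQ} R.~Grotheer, S.~Li, A.~Ma, D.~Needell and J.~Qin, Stochastic iterative hard thresholding for low-Tucker-rank tensor recovery, arXiv:1909.10132 (2019).

\bibitem{Tube} R.~Grotheer, S.~Li, A.~Ma, D.~Needell and J.~Qin, Iterative singular tube hard thresholding algorithms for tensor recovery, arXiv:2304.04860 (2023).

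\bibitem{SR} S.~Suryanarayanan and E.~Rebrova, On trimming tensor-structured measurements and efficient low-rank tensor recovery, arXiv:2502.02843 (2025).

\bibitem{LLZL} L.~Li, Y.~Liang, K.~Zheng and J.~Lu, Normalized iterative hard thresholding for tensor recovery, arXiv:2507.04228 (2025).

\bibitem{Li} S.~Li, StoTAM: Stochastic alternating minimization for Tucker-structured tensor sensing, arXiv:2601.13522 (2026).

\bibitem{SL} J.~Shen and P.~Li, A tight bound of hard thresholding, \emph{J. Mach. Learn. Res.} 18 (2018); arXiv:1605.01656.

\bibitem{HIS} C.~Hegde, P.~Indyk and L.~Schmidt, Approximation algorithms for model-based compressive sensing, \emph{IEEE Trans. Inform. Theory} 61 (2015); arXiv:1406.1579.

\end{thebibliography}

\end{document}
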